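# A Short Proof of Asymptotic Variance Reduction for Shapley Value Estimation Based on Differential Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Pei, Xia, Li, and Liu estimate the Shapley values of $n$ players from a sampled matrix of pairwise differences. Their main variance theorem compares the unstratified form of this estimator with GELS, the dummy-player estimator of Li and Yu. It states that the ratio of total variances converges, as the sample size grows, to at most $1-1/n$, and to at most $(1-1/n)(1-c_0)$ under a covariance condition with parameter $c_0$. We give a short, self-contained proof of both bounds for every nonconstant game with $n\ge2$. The proof never evaluates either total variance. It compares both with one sum of squares, using the fact that a mean minimizes squared deviation. The same argument replaces $1-1/n$ by a constant below $1/2$, which is optimal for $n\ge4$. We also show that two companion comparisons in their paper fail as stated for the unstratified estimator.

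**Additional Key Words and Phrases:** Shapley value; Sampling; Variance reduction

## 1 Introduction

The Shapley value [9] divides the utility of a cooperative game among its players. It depends on exponentially many coalitions, so it is usually estimated by sampling. Pang et al. [8] proposed to estimate all differences between Shapley values and then recover the values from their known sum. The central guarantee for this method is [8, Theorem 6.3], which we take as the main theorem of that paper. It says that, for a fixed game and a growing sample, the unstratified method has smaller total variance than GELS [4].

The reason is already visible with two players.

*Example 1.1.* Let $U(S)=|S|$ on $\{z_1,z_2\}$. The differential matrix averages the utilities of the coalitions that contain $z_1$ but not $z_2$. These utilities all equal $1$, so they do not deviate from their mean. GELS adds a dummy player $z_0$ and averages over $\{z_1\}$, $\{z_0,z_1\}$, and $\{z_1,z_2\}$, whose mean utility is $4/3$. The coalitions that contain $z_1$ but not $z_2$ now deviate from the mean by $1/3$, and so they contribute variance. □

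In general, both estimators incur squared deviations on the coalitions that separate two players. The differential matrix measures these deviations from their own mean. GELS measures them from another number, which cannot be better. Our contributions are as follows.

- We turn this observation into a proof of all of [8, Theorem 6.3], including the existence of the limit (Theorem 6.1). We exclude only the degenerate cases of a single player or a constant utility.
- The proof gives the limiting bound $H_{n-1}/(2H_n)<1/2$, where $H_n$ is the $n$th harmonic number. This bound is attained for every $n\ge4$ (Proposition 6.3).
- For the unstratified estimator, we give counterexamples to [8, Theorems 6.1 and 6.4]. We prove the first of these after averaging over the reference player (Propositions 6.4 and 6.5).

Section 2 discusses earlier work. Sections 3–5 define the two estimators and state the one lemma that the proof needs. Section 6 states the results, and Section 7 concludes. All proofs are in the appendix, with the main proof in A.3.

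## 2 Related Work

Jia et al. [2] estimated Shapley values through pairwise differences. The difference formula in Section 4 and the sampling law in Section 5 appear in their work. Wang and Jia [10] used a dummy player as the reference for these differences, and their analysis contains the weight identity behind Equation 2. Li and Yu [4] introduced GELS. Estimators that stratify by coalition size include those of Zhang et al. [11] and Li and Yu [5]. Li, Yu, and Low [6] reduce the error by subtracting from the utility a fitted game of value zero.

Our two tools are classical, and we prove both. Lemma 5.1 is the linearization of a ratio estimator from survey sampling [1]. Liu et al. [7] developed such expansions for self-normalized estimators of probabilistic values, and noted that normalizing within a cell centers the utility in that cell. Equation 6 is the least-squares projection of a skew-symmetric matrix onto differences, familiar from ranking by pairwise comparisons [3].

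The closest work is [8, Appendix B.8], the only earlier argument for the theorem that we know. It starts from formulas for both total variances. One is attributed to [4]. The other is [8, Theorem 6.2], which involves covariances indexed by triples of players. The printed argument is brief because the comparison of these formulas is asserted without derivation. Its second half uses an identity that, for $n=2$ and in the notation below, reads $\mathrm{Var}(F_1)=\frac14\mathrm{Var}(G_1-G_2)$. In Example 1.1 the left side is exponentially small in the sample size $m$, while the right side has order $1/m$. Our proof needs neither formula, no covariance between entries for different pairs of players, and no identity between the estimators.

## 3 Preliminaries

### 3.1 The Shapley Value

Fix players $N=\{z_1,\dots,z_n\}$ with $n\ge2$ and a utility function $U:2^N\to\mathbb R$. The **Shapley value** of $z_i$ is

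$$SV_i=\sum_{C\subseteq N\setminus\{z_i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\,\big(U(C\cup\{z_i\})-U(C)\big).$$

Let $H_n=\sum_{k=1}^n1/k$. In sums, $S$ ranges over the nonempty proper subsets of $N$, and $s=|S|$. For $i\ne j$, put

$$w(S)=\frac{(s-1)!\,(n-s-1)!}{(n-1)!},\qquad A_{ij}=\{S: z_i\in S,\ z_j\notin S\}.$$

The family $A_{ij}$ has $\binom{n-2}{s-1}$ members of each size $s=1,\dots,n-1$, and their weights add up to $1/(n-1)$. Hence **$w$ is a probability distribution on each $A_{ij}$**. We write $\mu_{ij}$ and $\sigma_{ij}^2$ for the mean and variance of $U$ under this distribution.

### 3.2 Estimation with a Dummy Player

GELS [4], the baseline reviewed in [8, Section 3.2.2], adds a player $z_0$ and sets $U(T)=U(T\cap N)$. It draws $m$ independent coalitions $T\subset N\cup\{z_0\}$. Each draw picks a size $t\in\{1,\dots,n\}$ with probability proportional to $1/(t(n+1-t))$, and then a uniform coalition of that size. Let $\bar U_i$ be the average utility of the samples that contain $z_i$. The estimate of $SV_i$ is

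$$G_i=H_n(\bar U_i-\bar U_0).\tag{1}$$

Throughout, an average over no samples is $0$.

A coalition $T$ of size $t$ has probability $Q(T)=(t-1)!\,(n-t)!/(2H_n\,n!)$. This law is invariant under complementation, so each player lies in $T$ with probability $1/2$. For a nonempty proper subset $S$ of $N$,

$$Q(S)=\frac{n-s}{n}\cdot\frac{w(S)}{2H_n},\qquad Q(S\cup\{z_0\})=\frac sn\cdot\frac{w(S)}{2H_n}.\tag{2}$$

## 4 Shapley Value with Differential Matrix

The **differential matrix** [8] has entries $\Delta_{ij}=SV_i-SV_j$. The following known facts ([2]; [8, Theorems 4.3 and 5.1]) explain the estimator in the next section. The variance comparison does not depend on them.

**Proposition 4.1.** *We have $\Delta_{ij}=\mu_{ij}-\mu_{ji}$ for $i\neq j$, and*

$$SV_i=\frac1n\sum_{j=1}^n\Delta_{ij}+\frac{U(N)-U(\emptyset)}n.$$

*Moreover, $(SV_i)_i$ is the unique minimizer of $\sum_{i<j}(x_i-x_j-\Delta_{ij})^2$ subject to $\sum_ix_i=U(N)-U(\emptyset)$.* □

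## 5 Differential Matrix Estimation

The unstratified estimator [8, Algorithm 1 with Approach F] draws $m$ independent coalitions $S\subset N$. Each draw picks a size $s\in\{1,\dots,n-1\}$ with probability proportional to $1/(s(n-s))$, and then a uniform coalition of that size. Thus $S$ has probability $w(S)/(2H_{n-1})$, and each $A_{ij}$ has probability $1/(2H_{n-1})$. Let $\bar U_{ij}$ be the average utility of the samples in $A_{ij}$. The estimates of $\Delta_{ij}$ and $SV_i$ are

$$D_{ij}=\bar U_{ij}-\bar U_{ji},\qquad D_{ii}=0,\qquad F_i=\frac1n\sum_{j=1}^nD_{ij}+\frac{U(N)-U(\emptyset)}n.\tag{3}$$

Both estimators are built from averages over a random number of samples, and one lemma handles all of these.

**Lemma 5.1 (Averages over an event).** *Let $X,X_1,\dots,X_m$ be i.i.d. on a finite set, and let $U$ be a real function on that set. For an event $A$ of positive probability, let $\bar U_A$ be the average of $U(X_k)$ over the $k$ with $X_k\in A$, and put*

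$$\psi_A=\frac{\mathbf 1_A\cdot\big(U-\mathrm E[U(X)\mid X\in A]\big)}{\Pr(X\in A)}.$$

*For any two such events, $m\,\mathrm{Cov}(\bar U_A,\bar U_B)\to\mathrm E[\psi_A(X)\psi_B(X)]$ as $m\to\infty$. Also, $\mathrm E[\bar U_A]=\mathrm E[U(X)\mid X\in A]+O(1/m)$.* □

## 6 Theoretical Analysis

**Theorem 6.1 (Main theorem).** *Let $n\ge2$, let $U$ be nonconstant, and let both estimators use $m$ samples. Then the limit*

$$c_U=\lim_{m\to\infty}\frac{\sum_{i=1}^n\mathrm{Var}(F_i)}{\sum_{i=1}^n\mathrm{Var}(G_i)}$$

*exists, and*

$$c_U\le\frac{H_{n-1}}{2H_n}<1-\frac1n.$$

*Suppose also that, for a constant $c_0$ and infinitely many $m$,*

$$2\,\mathrm{Cov}(G_i,G_j)\ge c_0\big(\mathrm{Var}(G_i)+\mathrm{Var}(G_j)\big)\quad\text{for all }i\ne j.\tag{4}$$

*Then*

$$c_U\le\frac{H_{n-1}}{H_n}\Big(1-\frac1n\Big)(1-c_0)\le\Big(1-\frac1n\Big)(1-c_0).\qquad\square$$

This contains [8, Theorem 6.3]. For constant $U$, both estimators are exact once every average has a sample, so there is no meaningful ratio.

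**Interpretation.** Pang et al. write the total variance as $\mathrm E[\sum_i\mathrm{Var}(\cdot)]$ and identify it with the expected total squared error. The two readings give the same $c_U$, because both estimators have squared bias $O(m^{-2})$ (see A.2).

Their description of GELS can also be read as treating the dummy term as a known constant. Their bounds hold under that reading too.

**Corollary 6.2.** *Replace $\bar U_0$ in Equation 1 by a constant, and suppose that $U$ is not constant on the nonempty coalitions. Then $c_U$ exists and is at most $1-1/n$. Under Condition 4 it is at most $(1-1/n)(1-c_0)$.* □

**Tightness.** The first constant in Theorem 6.1 cannot be lowered when $n\geq4$.

**Proposition 6.3.** *For every $n\ge4$, some game has $c_U=H_{n-1}/(2H_n)$.* □

**The partial matrix.** Approach P of [8] uses only the row of a reference player $z_r$. It estimates $SV_i$ by $P_i^{(r)}=F_r-D_{ri}$. According to [8, Theorem 6.1], the total variance of $F$ is at most that of $P^{(1)}$ when $n\ge5$. This holds on average over the reference player, but can fail for a fixed one.

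**Proposition 6.4.** *For the estimator in Equation 3 and all $n\ge2$, $m\ge1$, and $i$,*

$$\mathrm{Var}(F_i)\le\frac1n\sum_{r=1}^n\mathrm{Var}\big(P^{(r)}_i\big).$$

*However, if $n\ge3$ and $U(S)=\mathbf 1[z_1\in S]$, then the total variance of $F$ has order $1/m$, while that of $P^{(1)}$ is exponentially small in $m$.* □

**Complementary contributions.** The estimator of Zhang et al. [11] averages $U(S)-U(N\setminus S)$ over the sampled coalitions of each size that contain $z_i$, and then averages over the sizes. In [8, Theorem 6.4], the limiting variance ratio of the unstratified $F$ to this estimator is said to be at most $1-1/n$. The hypothesis is that $U(S_1)\ge U(S_2)$ implies $U(N\setminus S_1)\le U(N\setminus S_2)$. In fact no finite bound holds.

**Proposition 6.5.** *For $n\ge3$, the game $U(S)=|S|$ satisfies this hypothesis. The total variance of $F$ has order $1/m$, while that of the estimator of [11] is at most exponentially small in $m$.* □

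We make no claim about the stratified algorithms of [8].

## 7 Conclusion

The advantage of the unstratified differential matrix over GELS follows from comparing both with the single quantity $\sum_{i\ne j}\sigma_{ij}^2$. For every nonconstant game with at least two players, this proves both bounds of [8, Theorem 6.3] and shows that the limiting variance ratio is below one half. Like the original theorem, the result concerns a fixed game as the sample size tends to infinity.

## A Proofs

### A.1 Proof of Proposition 4.1

*Proof.* Collecting the coefficient of each utility in the definition of $SV_i$ gives

$$SV_i=\frac{U(N)-U(\emptyset)}n+\sum_Sw(S)\Big(\mathbf 1[z_i\in S]-\frac sn\Big)U(S).$$

Subtracting the same formula for $j$ gives $\Delta_{ij}=\mu_{ij}-\mu_{ji}$. Summing over $i$ gives $\sum_iSV_i=U(N)-U(\emptyset)$, so averaging $SV_i=\Delta_{ij}+SV_j$ over $j$ gives the stated expression. The least-squares objective vanishes exactly when $x_i-SV_i$ does not depend on $i$, and the constraint forces this common value to be $0$. □

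### A.2 Proof of Lemma 5.1

*Proof.* Let $M$ be the number of samples in $A$, and put

$$R=\bar U_A-\mathrm E[U(X)\mid X\in A],\qquad L_A=\frac1m\sum_{k=1}^m\psi_A(X_k),\qquad\delta=1-\frac M{m\Pr(X\in A)}.$$

Then $L_A=(1-\delta)R$, also when $M=0$. Hence

$$R-L_A=\delta R=\delta L_A+\delta^2R.$$

Both $\delta$ and $L_A$ are averages of $m$ i.i.d. bounded centered variables, so their fourth moments are $O(m^{-2})$. Since $R$ is bounded, $\mathrm E(R-L_A)^2=O(m^{-2})$. By Cauchy–Schwarz, $\mathrm E R=O(1/m)$ and

$$\mathrm{Cov}(\bar U_A,\bar U_B)=\mathrm{Cov}(L_A,L_B)+O(m^{-3/2})=\tfrac1m\mathrm E[\psi_A(X)\psi_B(X)]+O(m^{-3/2}).\qquad\square$$

In particular, both estimators have bias $O(1/m)$. For $F_i$, use Proposition 4.1. For $G_i$, the formula for $Q$ shows that $2H_n\mathrm E[(\mathbf 1[z_i\in T]-\mathbf 1[z_0\in T])U(T)]$ is, term by term, the sum defining $SV_i$.

### A.3 Proof of Theorem 6.1

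*Proof.* By Lemma 5.1, the limits $V_F=\lim m\sum_i\mathrm{Var}(F_i)$ and $V_G=\lim m\sum_i\mathrm{Var}(G_i)$ exist. For $T\sim Q$ and $0\le i\le n$, put

$$\nu_i=\mathrm E[U(T)\mid z_i\in T],\qquad g_i(T)=2H_n\,\mathbf 1[z_i\in T]\,(U(T)-\nu_i).$$

The lemma gives $m\,\mathrm{Var}(G_i)\to\mathrm E(g_i-g_0)^2$ and $m\,\mathrm{Var}(G_i-G_j)\to\mathrm E(g_i-g_j)^2$.

We compare $V_F$ and $V_G$ with $\sigma^2=\sum_{i\ne j}\sigma_{ij}^2$. Since a mean minimizes squared deviation,

$$\sum_{S\in A_{ij}}w(S)(U(S)-a)^2\ge\sigma_{ij}^2\quad\text{for every real }a.\tag{5}$$

**Step 1: the differential matrix.** Let $(e_{ij})$ be skew-symmetric with row means $x_i$. Then $\sum_ix_i=0$, so $\sum_{i<j}(x_i-x_j)^2$ and $\sum_{i<j}e_{ij}(x_i-x_j)$ both equal $n\sum_ix_i^2$. Therefore

$$\sum_{i<j}e_{ij}^2-n\sum_ix_i^2=\sum_{i<j}(e_{ij}-x_i+x_j)^2\ge0.\tag{6}$$

Taking $e_{ij}=D_{ij}-\mathrm ED_{ij}$ gives $n\sum_i\mathrm{Var}(F_i)\le\sum_{i<j}\mathrm{Var}(D_{ij})$. The events $A_{ij}$ and $A_{ji}$ are disjoint and each has probability $1/(2H_{n-1})$, so the lemma gives $m\,\mathrm{Var}(D_{ij})\to2H_{n-1}(\sigma_{ij}^2+\sigma_{ji}^2)$. Hence

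$$V_F\le\frac{2H_{n-1}}n\,\sigma^2.\tag{7}$$

**Step 2: GELS.** In $\mathrm E(g_i-g_0)^2$, keep only the terms $T=S$ with $z_i\in S$ and $T=S\cup\{z_0\}$ with $z_i\notin S$. By Equation 2,

$$\mathrm E(g_i-g_0)^2\ge\frac{2H_n}n\Big[\sum_{S\ni z_i}(n-s)\,w(S)(U(S)-\nu_i)^2+\sum_{S\not\ni z_i}s\,w(S)(U(S)-\nu_0)^2\Big].$$

The factor $n-s$ counts the players $z_j\notin S$, and the factor $s$ counts the players $z_j\in S$. So the bracket equals

$$\sum_{j\ne i}\Big[\sum_{S\in A_{ij}}w(S)(U(S)-\nu_i)^2+\sum_{S\in A_{ji}}w(S)(U(S)-\nu_0)^2\Big].$$

By Equation 5, this is at least $\sum_{j\ne i}(\sigma_{ij}^2+\sigma_{ji}^2)$. Summing over $i$ gives

$$V_G\ge\frac{4H_n}n\,\sigma^2.\tag{8}$$

**Step 3: the covariance condition.** In $\mathrm E(g_i-g_j)^2$, keep only the terms in which $T$ contains exactly one of $z_i,z_j$. The two probabilities in Equation 2 add up to $w(S)/(2H_n)$, so

$$\mathrm E(g_i-g_j)^2\ge2H_n\Big[\sum_{S\in A_{ij}}w(S)(U(S)-\nu_i)^2+\sum_{S\in A_{ji}}w(S)(U(S)-\nu_j)^2\Big]\ge2H_n(\sigma_{ij}^2+\sigma_{ji}^2).$$

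Condition 4 says that $\mathrm{Var}(G_i-G_j)\le(1-c_0)(\mathrm{Var}(G_i)+\mathrm{Var}(G_j))$. Multiply by $m$, sum over $i<j$, and pass to the limit along the $m$ for which it holds. This gives

$$2H_n\,\sigma^2\le(1-c_0)(n-1)V_G.\tag{9}$$

**Step 4: the ratio.** Suppose $V_G=0$, so that $g_i=g_0$ for all $i$. For $z_i\in T\subseteq N$ we have $g_0(T)=0$, and so $U(T)=\nu_i=U(N)$. Thus every $g_i$ with $i\ge1$ vanishes identically, and hence so does $g_0$. Evaluating $g_0$ at $\{z_0\}$ and $\{z_0,z_1\}$ gives $U(\emptyset)=U(\{z_1\})$. Then $U$ is constant, which we excluded.

Therefore $V_G>0$, and $c_U=V_F/V_G$ exists. Equations 7 and 8 give $c_U\le H_{n-1}/(2H_n)<1/2\le1-1/n$. Under Condition 4, Equation 9 shows that $1-c_0\ge0$, and together with Equation 7 it gives the second bound. □

### A.4 Proof of Corollary 6.2

*Proof.* Now $V_G=\sum_{i=1}^n\mathrm Eg_i^2$. This is positive, since otherwise $U(T)=\nu_i=U(N)$ whenever $z_i\in T\subseteq N$. Steps 1 and 3 are unchanged and give the conditional bound. For $j\ne i$, keeping only the terms with $z_j\notin T$ gives $\mathrm Eg_i^2\ge2H_n\sigma_{ij}^2$ by Equations 2 and 5. Hence $(n-1)V_G\ge2H_n\sigma^2$, and Equation 7 gives $c_U\le1-1/n$. □

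### A.5 Proof of Proposition 6.3

*Proof.* Since $n-1\ge3$, there is a nonzero function $f$ on $\{0,\dots,n\}$ with

$$f(0)=f(n)=0,\qquad\sum_{s=1}^{n-1}f(s)=0,\qquad\sum_{s=1}^{n-1}\frac{f(s)}{n-s}=0.$$

Let $U(S)=f(|S|)$. The first sum equals $(n-1)\mu_{ij}$. By Equation 2, the second equals $H_n\nu_i$ for each $0\le i\le n$. So all these means vanish.

In Step 2, every discarded term is now zero and Equation 5 is used with $a=\mu_{ij}=0$. Hence $V_G=4H_n\sigma^2/n$, where $\sigma^2=\sum_Ss(n-s)w(S)U(S)^2>0$. Lemma 5.1 gives

$$V_F=\sum_S\frac{w(S)}{2H_{n-1}}\sum_{i=1}^n\Big(2H_{n-1}\Big(\mathbf 1[z_i\in S]-\frac sn\Big)U(S)\Big)^2=\frac{2H_{n-1}}n\,\sigma^2.\qquad\square$$

### A.6 Proof of Proposition 6.4

*Proof.* Since $D$ is skew-symmetric, $\sum_rF_r=U(N)-U(\emptyset)$. Therefore $F_i=\frac1n\sum_rP_i^{(r)}$, and the inequality follows from the convexity of variance.

By Lemma 5.1, $m\,\mathrm{Var}(F_i)$ converges to the second moment of $\frac1n\sum_{j\ne i}(\psi_{A_{ij}}-\psi_{A_{ji}})$. Evaluating this function at the coalition $\{z_i\}$ shows that the limit is positive whenever

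$$\sum_{j\ne i}\big(U(\{z_i\})-\mu_{ij}\big)\ne0.\tag{10}$$

For $U(S)=\mathbf 1[z_1\in S]$ this holds with $i=2$, because $U(\{z_2\})=0$, every $\mu_{2j}$ is nonnegative, and $\mu_{23}>0$. On the other hand, $U=1$ on $A_{1j}$ and $U=0$ on $A_{j1}$. So the bounded estimator $P^{(1)}$ is exact unless some $A_{1j}$ receives no sample, an event of exponentially small probability. □

### A.7 Proof of Proposition 6.5

*Proof.* The hypothesis holds because $U(N\setminus S)=n-U(S)$. Here $\mu_{ij}=n/2>1=U(\{z_i\})$, so Equation 10 holds and $V_F>0$. Every complementary contribution of size $s$ equals $2s-n$. Hence the bounded estimator of [11] is exact once every player has a sample of every size, which fails with exponentially small probability. □
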